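# Acceleration on Low-Dimensional Faces for Composite Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an accelerated method can be structured from start to finish, in the sense that it evaluates gradients only on low-dimensional faces of the regularizer. For an arbitrary convex regularizer, we give a method whose iterates lie on faces of dimension at most $m+4$ and which has the rate $\mathcal O(1/k^2)$ as long as $m$ linear measurements separate the near-minimizers. No qualifying condition is needed. Under quadratic growth at a unique minimizer, with condition number $\kappa$ and statistical dimension $\delta$, taking $m=\mathcal O(\kappa\delta)$ Gaussian measurements gives the complexity $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ with high probability. The order $\kappa\delta$ cannot be improved in the worst case. We also prove that acceleration and structure can be incompatible. For every horizon $N$ and all large $n$, there is a polyhedral regularizer on $\mathbb R^n$ for which a method confined to vertices has error $\mathcal O(1/N)$, while every method confined to faces of dimension $\theta n$ has worst-case error $\Omega(1/N)$, where $\theta>0$ depends only on $N$. All complexities count gradient evaluations.

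**Keywords:** Proximal Gradient · Accelerated Methods · Identification · Statistical Dimension · Oracle Complexity

## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),\tag{1.1}$$
with $f$ smooth and convex and $g$ convex. The kinks of $g$ define what a structured point is: a vector with few nonzero entries, a signal with few constant pieces, or a point on a small face of a polytope. Such points are informative, and $\nabla f$ is often cheaper to evaluate there.

Under a qualifying condition, the proximal gradient method and its accelerated version FISTA [6] reach the structure of the solution in finite time [22]. Without this condition, one obtains an enlarged structure [13, 14]. These results describe the end of the run. Bareilles and Iutzeler [5] observed that, before then, inertia can repeatedly destroy the structure already found; see also [15]. They proposed to skip some inertial steps. Their accelerated rate requires the qualifying condition, and the better structure of their early iterates is an empirical finding. This leaves the question behind their work open: *can a method be accelerated and structured at every iteration?*

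Existing guarantees for the whole run concern particular structures. For sparsity, thresholding methods converge with $\mathcal O(\kappa s)$ nonzero entries, where $s$ is the target sparsity, at a non-accelerated rate [2, 24]. These papers also treat the rank. For $\ell_1$-regularized least squares under restricted eigenvalue conditions, an accelerated homotopy keeps its iterates sparse [23]. Conditional gradient sliding [20] is accelerated and controls the number of vertices that make up an iterate. This does not control its face, since the midpoint of two vertices may be an interior point. Finally, one can move each query to a nearby structured point, but accelerated methods accumulate the resulting errors [12].

We answer the question in two directions.

- **Acceleration is possible above a geometric threshold, for every convex $g$.** Our method moves each iterate to a small face, and all the moves in a stage cost no more than one of them could. It reaches accuracy $\varepsilon$ at the accelerated rate on faces of dimension $\mathcal O(1+\max_\tau Lw(\tau)^2/\tau)$. Here $L$ is the smoothness constant, $w(\tau)$ is the Gaussian width of the set of $\tau$-minimizers, and $\tau$ ranges over the accuracies traversed (Theorem 3.3). Under quadratic growth at a unique minimizer, dimension $\mathcal O(\kappa\delta)$ suffices (Theorem 3.4), and this order is necessary for some polytopes (Proposition 4.2). The two upper bounds hold with high probability over a Gaussian matrix drawn once.
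- **Below such a threshold, structure can rule out acceleration altogether.** For a regularizer that promotes quantized vectors, tuned to the horizon $N$, the optimal error of structured methods is of order $1/N$ (Theorem 4.1). This holds even though the solution is a vertex and satisfies the qualifying condition.

The known obstructions to acceleration in [12] and [16] come from an inexact gradient oracle and from a weakened proximal oracle. In Theorem 4.1, gradients are exact and $g$ is fully known.

Section 2 defines the structure and the condition that we use. Section 3 presents and analyzes the method. Section 4 states the lower bounds, whose proofs are in the appendices.

## 2 Faces, Measurements, and Structured Methods

### 2.1 Faces

**Assumption 1.** The function $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $F$ attains its minimum $F^\star$.

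We write $\mathbf{prox}_{\gamma g}(u)$ for the minimizer of $g+\frac1{2\gamma}\|\cdot-u\|^2$. We use the standard inequality
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{2.1}$$
At a minimizer $x^\star$ we have $-\nabla f(x^\star)\in\partial g(x^\star)$, so (2.1) gives
$$\|\nabla f(x)-\nabla f(x^\star)\|^2\le2L\,(F(x)-F^\star).\tag{2.2}$$

**Definition 2.1.** For $x\in\operatorname{dom}g$, the *dimension* $\dim_g(x)$ is that of the smallest face of $\operatorname{epi}g$ containing $(x,g(x))$. Equivalently, it is the dimension of the subspace
$$\mathcal V(x)=\{(d,s):\ (x,g(x))\pm t(d,s)\in\operatorname{epi}g\ \text{ for some }t>0\}.$$

For polyhedral $g$, we have $\dim_g(x)=n-\dim\partial g(x)$, the dimension of the manifold that identification theory attaches to $x$. For the $\ell_1$ norm, this is the size of the support. For total variation on a graph, it is the number of connected constant regions. For the indicator of a polyhedron, it is the dimension of the smallest face containing $x$.

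For curved structures, the face is smaller than the manifold. For instance, the nuclear norm gives $\dim_g(x)=r(r+1)/2$ at a matrix of rank $r$.

An *$m$-structured method* is a possibly randomized algorithm that knows $g$ and $L$ and obtains $(f(x),\nabla f(x))$ at points of its choice. Whatever answers it receives, it *visits* (queries or outputs) only points with $\dim_g(x)\le m$.

### 2.2 A separation condition

Let $S(\tau)=\{x:F(x)\le F^\star+\tau\}$. For a matrix $\Phi\in\mathbb R^{m\times n}$, set
$$D(\tau)=\sup\{\|x-y\|:\ x,y\in S(\tau),\ \Phi x=\Phi y\}.$$
We say that $\Phi$ *separates at level* $\tau$ if
$$1600\,L\,D(\tau)^2\le\tau.\tag{SC}$$
This condition involves no margin of $-\nabla f(x^\star)$ inside $\partial g(x^\star)$. Here and below, numerical constants are not optimized.

Throughout, $\xi$ is a standard Gaussian vector, and $w(K)=\mathbb E\sup_{x\in K}\langle\xi,x\rangle$ is the Gaussian width of $K$. We call $\Phi$ *Gaussian* if its entries are independent standard normal variables. The next lemma is the classical low $M^*$ estimate.

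**Lemma 2.2.** *Let $K$ be compact and convex, and let $\Phi$ be Gaussian. With probability at least $1-\exp(-m/10)$, all $x,y\in K$ with $\Phi x=\Phi y$ satisfy $\|x-y\|\le8w(K)/\sqrt m$.*

*Proof.* By Gordon's theorem [17] and Gaussian concentration (see [10, Sec. 3]), a closed subset $U$ of the unit sphere with $w(U)<\sqrt{m/2}$ meets $\ker\Phi$ with probability at most $\exp(-(\sqrt{m/2}-w(U))^2/2)$.

We may assume that $\rho:=8w(K)/\sqrt m>0$. Take $U=\{u:\|u\|=1,\ \rho u\in K-K\}$. This set is empty or satisfies $w(U)\le2w(K)/\rho=\sqrt m/4$. Since $K-K$ is convex and contains $0$, any of its vectors of norm at least $\rho$ is a multiple of a point of $U$. ∎

## 3 Acceleration on Faces

### 3.1 One stage of the method

The method runs in stages. A stage takes a starting point $x_0\in\operatorname{dom}g$, a center $c$, and an integer $N\ge1$. Set
$$\gamma=\frac N{2L},\qquad\nu_k=N+k,\qquad G_k=\nabla f(x_k),\qquad e_0=0.$$
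For $k=1,\dots,11N$, compute
$$\left|\begin{array}{l}
z_k=\mathbf{prox}_{k\gamma g}\big(c-\gamma\sum_{i=1}^{k-1}G_i-\gamma G_{k-1}\big)\\[2pt]
y_k=(\nu_{k-1}x_{k-1}+z_k)/\nu_k\\[2pt]
x_k=y_k\ \text{ if }\dim_g(y_k)\le m+4,\ \text{ and any extreme point of }Q_k\text{ otherwise}\\[2pt]
e_k=e_{k-1}+\nu_k(x_k-y_k)
\end{array}\right.\tag{Stage}$$
where
$$Q_k=\big\{x:\ g(x)\le g(y_k),\quad\Phi x=\Phi y_k,\quad x-y_k\perp G_0,\ G_{k-1},\ e_{k-1}\big\}.$$

An iteration uses one gradient, one proximal step, and at most one extreme point computation. For polyhedral $g$, the latter is a linear programming task. The auxiliary points $y_k$ and $z_k$ need not be structured, and $f$ is evaluated only at the iterates $x_k$.

With $x_k=y_k$, this is acceleration by averaging and optimism [11, 19]. Passing to an extreme point of a slice is Carathéodory's argument, as used in representer theorems [8] and in vector balancing [4]. Moving orthogonally to the current position is a device of discrepancy theory, see e.g. [21], and linear sketches of iterates appear in [26].

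The new point is how these ingredients interact. Orthogonality to $G_{k-1}$ makes the cost of a move quadratic in its length. Orthogonality to $e_{k-1}$ turns the sum of these costs into the single term $\|e_k\|^2$. The measurements then bound this term, however many moves have been made.

**Lemma 3.1.** *Every extreme point $x$ of $Q_k$ satisfies $\dim_g(x)\le m+4$.*

*Proof.* Suppose that $\dim\mathcal V(x)\ge m+5$. Then some nonzero $(d,s)\in\mathcal V(x)$ satisfies the $m+4$ linear equations $s=0$, $\Phi d=0$ and $d\perp G_0,G_{k-1},e_{k-1}$. Hence $d\ne0$ and $x\pm td\in Q_k$ for small $t>0$. ∎

**Lemma 3.2.** *Let Assumption 1 hold. Let $x^\star$ be a minimizer and let $\varepsilon>0$ satisfy*
$$F(x_0)-F^\star\le\varepsilon,\qquad L\|c-x^\star\|^2\le N^2\varepsilon.$$
*Suppose that $\Phi$ separates at level $8\varepsilon$. Then* (Stage) *is well defined, and for $1\le k\le11N$,*
$$\dim_g(x_k)\le m+4,\qquad F(x_k)-F^\star\le\frac{3N}{N+k}\,\varepsilon.$$
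*In particular, its output satisfies $F(x_{11N})-F^\star\le\varepsilon/4$.*

*Proof.* Steps 1 to 3 hold for any choice of points $x_i\in Q_i$, $i\le k$, extreme or not. Write $d_i=\nu_i(x_i-y_i)$ and $H_i=G_i-G_{i-1}$.

*Step 1: the proximal steps.* Let
$$\psi_i(z)=\frac1{2\gamma}\|z-c\|^2+\sum_{l=1}^i\big(\langle G_l,z\rangle+g(z)\big).$$
The point $z_i$ minimizes the $1/\gamma$-strongly convex function $\psi_i-\langle H_i,\cdot\rangle$. Therefore, for every $z$,
$$\begin{aligned}\psi_i(z)&\ge\psi_i(z_i)+\langle H_i,z-z_i\rangle+\tfrac1{2\gamma}\|z-z_i\|^2\\&\ge\min\psi_{i-1}+\langle G_i,z_i\rangle+g(z_i)-\tfrac\gamma2\|H_i\|^2.\end{aligned}$$
Minimize over $z$ and sum over $i$. Since $\min\psi_0=0$ and $\min\psi_k\le\psi_k(x^\star)$,
$$\sum_{i=1}^k\big(\langle G_i,z_i-x^\star\rangle+g(z_i)-g(x^\star)\big)\le\frac LN\|c-x^\star\|^2+\frac N{4L}\sum_{i=1}^k\|H_i\|^2.\tag{3.1}$$

*Step 2: the cost of the moves.* We have $\nu_ix_i-\nu_{i-1}x_{i-1}=z_i+d_i$. By (2.1) and convexity,
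$$\nu_if(x_i)-\nu_{i-1}f(x_{i-1})-f(x^\star)\le\langle G_i,z_i-x^\star\rangle+\langle G_i,d_i\rangle-\frac N{2L}\|H_i\|^2.$$
Since $d_i\perp G_{i-1}$,
$$\langle G_i,d_i\rangle=\langle H_i,d_i\rangle\le\frac N{4L}\|H_i\|^2+\frac LN\|d_i\|^2.$$
Since $d_i\perp e_{i-1}$, we have $\sum_{i\le k}\|d_i\|^2=\|e_k\|^2$.

Define the averages
$$\bar x_k=\frac{Nx_0+\sum_{i=1}^kz_i}{\nu_k},\qquad\bar g_k=\frac{Ng(x_0)+\sum_{i=1}^kg(z_i)}{\nu_k}.$$
When we sum the inequalities above and add (3.1), the terms $\|H_i\|^2$ cancel. This gives
$$\nu_k\big(f(x_k)+\bar g_k-F^\star\big)\le N\big(F(x_0)-F^\star\big)+\frac LN\big(\|c-x^\star\|^2+\|e_k\|^2\big).\tag{3.2}$$
By convexity, $g(\bar x_k)\le\bar g_k$. By induction, using $g(x_i)\le g(y_i)$, we also have $g(x_k)\le\bar g_k$. Finally,
$$e_k=\nu_k(x_k-\bar x_k),\qquad\Phi e_k=0,\qquad e_k\perp G_0.$$

*Step 3: a self-improving bound.* Let $\rho=N\sqrt{\varepsilon/L}$ and suppose that $\|e_k\|\le\rho$. Then (3.2) yields
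$$F(x_k)-F^\star\le f(x_k)+\bar g_k-F^\star\le3N\varepsilon/\nu_k\le3\varepsilon.\tag{3.3}$$
By (2.2), $\|G_k-G_0\|\le(\sqrt6+\sqrt2)\sqrt{L\varepsilon}$. Moreover $\|x_k-\bar x_k\|\le\sqrt{\varepsilon/L}$. Hence
$$F(\bar x_k)-F^\star\le3\varepsilon+f(\bar x_k)-f(x_k)\le3\varepsilon+\langle G_k-G_0,\bar x_k-x_k\rangle+\tfrac L2\|\bar x_k-x_k\|^2\le8\varepsilon.$$
So $x_k$ and $\bar x_k$ lie in $S(8\varepsilon)$ and have the same measurements. By (SC),
$$\|e_k\|\le12N\,D(8\varepsilon)\le\frac{12}{\sqrt{200}}\,\rho<\rho.$$

*Step 4: induction.* Suppose that $\|e_{k-1}\|<\rho$, as is true for $k=1$. On the convex set $Q_k$, consider the continuous function
$$x\mapsto\|e_{k-1}+\nu_k(x-y_k)\|.$$
It is smaller than $\rho$ at $y_k\in Q_k$. By Step 3, applied with $x_k=x$, it never equals $\rho$. It is therefore smaller than $\rho$ on all of $Q_k$.

Thus $Q_k$ is compact and has an extreme point, and $\|e_k\|<\rho$ for every admissible choice of $x_k$. The claims follow from (3.3) and Lemma 3.1. ∎

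Bounding the moves one at a time, as for an inexact oracle [12], would lose a factor of order $N$ in $\sum_i\|d_i\|^2$.

### 3.2 The accelerated rate

Chaining stages of doubling length gives a method that needs to know only $L$, $g$ and $\Phi$.

**Theorem 3.3.** *Let Assumption 1 hold, let $\Phi\in\mathbb R^{m\times n}$, and let $x^0$ be a non-optimal point with $\dim_g(x^0)\le m+4$. Set*
$$\varepsilon_0=\max\big\{F(x^0)-F^\star,\ L\operatorname{dist}^2(x^0,\operatorname{argmin}F)\big\},\qquad\tau_j=8\varepsilon_0/4^j.$$
*For $j=0,\dots,J$, run* (Stage) *with $N=2^j$ and $c=x^0$. Start the first stage at $x^0$ and each later one at the previous output. If $\Phi$ separates at levels $\tau_0,\dots,\tau_J$, then the $k$-th iterate $x^k$ of the whole run satisfies*
$$\dim_g(x^k)\le m+4,\qquad F(x^k)-F^\star\le\frac{1452\,\varepsilon_0}{k^2}.$$
*A Gaussian $\Phi$ separates at all these levels with probability at least $1-(J+1)\exp(-m/10)$, provided that*
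$$m\ge C\max_{0\le j\le J}\frac{L\,w(S(\tau_j))^2}{\tau_j},$$
*where $C$ is an absolute constant.*

*Proof.* By induction, Lemma 3.2 applies to stage $j$ with $\varepsilon=\varepsilon_0/4^j$. An iterate of this stage has index $k\le22\cdot2^j$, and its error is at most $3\varepsilon_0/4^j\le3\cdot22^2\varepsilon_0/k^2$. For the last claim, apply Lemma 2.2 to each $S(\tau_j)$ and take $C=1600\cdot64$. ∎

When $\operatorname{dom}g$ is bounded, one application of Lemma 2.2 to its closure covers all levels. The accelerated rate then holds down to an accuracy of order $L\,w(\operatorname{dom}g)^2/m$.

### 3.3 Linear convergence under quadratic growth

**Assumption 2.** There are $x^\star$ and $\mu\in(0,L]$ such that $F(x)-F^\star\ge\frac\mu2\|x-x^\star\|^2$ for all $x$. We set $\kappa=L/\mu$.

We measure the complexity of the solution by numbers $\lambda,\delta>0$ such that
$$\mathbb E\operatorname{dist}^2\big(\xi,\lambda\,\partial g(x^\star)\big)\le\delta.\tag{3.4}$$
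For an indicator function, the left-hand side is the statistical dimension of the tangent cone at $x^\star$. In general, it is the usual upper bound on the statistical dimension of the descent cone of $g$, which governs the number of Gaussian measurements needed to recover $x^\star$ [1, 10].

For example, one can take $\delta=\mathcal O(s\log(en/s))$ for the $\ell_1$ norm at an $s$-sparse vector [10]. The same holds for the cone of monotone sequences at a sequence with $s$ constant pieces [7].

A weak regularizer has little effect far from the solution. We therefore strengthen $g$ in the early stages, in the spirit of the homotopy in [23]. For an indicator function, this changes nothing.

**Theorem 3.4.** *Let Assumptions 1 and 2 and* (3.4) *hold. Let $\Phi$ be Gaussian with $m\ge C\kappa\delta$, where $C$ is an absolute constant. Let $\dim_g(x^0)\le m+4$, and take $\varepsilon_0>0$ with*
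$$\varepsilon_0\ge\max\big\{2(F(x^0)-F^\star),\ \mu\lambda^2\big(g(x^0)-g(x^\star)\big)_+^2/\delta\big\}.$$
*Set $\varepsilon_j=\varepsilon_0/2^j$ and $t_j=\frac\lambda{10}\sqrt{\mu\varepsilon_j/\delta}$. Starting from $x^0$, run stages $j=0,1,\dots$ with the regularizer $(1+t_j)g$ and $N=\lceil2\sqrt\kappa\rceil$, each centered at its own starting point.*

*Then, with probability at least $1-\exp(-m/10)$, every iterate of every stage has dimension at most $m+4$, and the output of stage $j$ satisfies $F-F^\star\le\varepsilon_j/3$ for all $j$. An accuracy $\varepsilon\le\varepsilon_0/2$ is thus reached with $\mathcal O(\sqrt\kappa\log(\varepsilon_0/\varepsilon))$ gradient evaluations.*

*Proof.* Let $p$ be the support function of $\lambda\partial g(x^\star)$. For every $h$,
$$\langle\xi,h\rangle\le\operatorname{dist}\big(\xi,\lambda\partial g(x^\star)\big)\|h\|+p(h).$$
Taking expectations gives $p(h)\ge-\sqrt\delta\|h\|$. The same inequality shows that the compact convex set
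$$K=\{h:\|h\|\le5,\ p(h)\le80\sqrt\delta\}$$
has $w(K)\le85\sqrt\delta$. We work on the event of Lemma 2.2 for this one set.

Fix $j$, and write $\varepsilon=\varepsilon_j$, $t=t_j$ and $r=\sqrt{\varepsilon/\mu}$. Up to an additive constant, the objective of stage $j$ is
$$\Psi_t(x)=F(x)-F^\star+t\big(g(x)-g(x^\star)\big).$$
For $x=x^\star+rh$, we have
$$t\big(g(x)-g(x^\star)\big)\ge\frac{\varepsilon\,p(h)}{10\sqrt\delta}\ge-\frac{\varepsilon\|h\|}{10},\qquad F(x)-F^\star\ge\frac\varepsilon2\|h\|^2.\tag{3.5}$$
Hence $\Psi_t$ is coercive, and $-\varepsilon/200\le\min\Psi_t\le0$. For $b\ge0$, it also follows that
$$\Psi_t(x)\le b\varepsilon\quad\Longrightarrow\quad\|h\|\le0.1+\sqrt{0.01+2b}\quad\text{and}\quad p(h)\le10b\sqrt\delta.\tag{3.6}$$

We show by induction that the starting point $c$ of stage $j$ satisfies $\Psi_t(c)\le2\varepsilon/3$. For $j=0$, the choice of $\varepsilon_0$ gives $\Psi_t(c)\le\varepsilon/2+\varepsilon/10$. Assuming the bound at stage $j$, we check the three hypotheses of Lemma 3.2 for $\Psi_t$.

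- We have $\Psi_t(c)-\min\Psi_t\le\varepsilon$.
- By (3.6) with $b=2/3$ and $b=0$, the point $c$ is within $2r$ of any minimizer of $\Psi_t$. Moreover $4Lr^2\le N^2\varepsilon$.
- By (3.6) with $b=8$, the $8\varepsilon$-minimizers of $\Psi_t$ lie in $x^\star+rK$. So $D(8\varepsilon)\le680\,r\sqrt{\delta/m}$, and (SC) holds if $C=10^8$.

Scaling $g$ does not change $\dim_g$, so the iterates have dimension at most $m+4$. The output $x$ satisfies $\Psi_t(x)\le\varepsilon/4$. By (3.6), $\|h\|\le0.82$, and then (3.5) gives
$$\Psi_0(x)=F(x)-F^\star\le\varepsilon/4+0.082\,\varepsilon\le\varepsilon/3.$$
Since $\Psi_{t_{j+1}}$ is a convex combination of $\Psi_0$ and $\Psi_t$, we get $\Psi_{t_{j+1}}(x)\le\varepsilon/3=2\varepsilon_{j+1}/3$. ∎

If the qualifying condition does hold, a small addition also recovers exact identification in the polyhedral case.

**Corollary 3.5.** *In Theorem 3.4, suppose that $g$ is polyhedral and $-\nabla f(x^\star)\in\operatorname{ri}\partial g(x^\star)$. Before stage $j$, replace its starting point $x$ by $\mathbf{prox}_{(1+t_j)g/L}(x-\nabla f(x)/L)$ whenever this point has dimension at most $m+4$. Then, on the same event, the conclusions of Theorem 3.4 persist, and all but finitely many iterates lie on the optimal manifold*
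$$\mathsf M=x^\star+\big(\partial g(x^\star)-\partial g(x^\star)\big)^\perp.$$

*Proof.* The added step does not increase $\Psi_{t_j}$, so the previous proof applies. By (3.6), the iterates converge to $x^\star$.

The stage length is fixed and $t_j\to0$. Hence all proximal outputs $z$, namely the $z_k$ and the candidate starting points, tend to $x^\star$. Their optimality conditions provide subgradients in $\partial g(z)$ that tend to $-\nabla f(x^\star)$.

For $z$ near $x^\star$, polyhedrality implies that $\partial g(z)$ is the face of $\partial g(x^\star)$ exposed by $z-x^\star$. Eventually this face meets $\operatorname{ri}\partial g(x^\star)$. It is then all of $\partial g(x^\star)$, which means that $z\in\mathsf M$.

Points of $\mathsf M$ near $x^\star$ have dimension $\dim\mathsf M$. Bounding the distance in (3.4) below by the distance to the affine hull gives $\dim\mathsf M\le\delta\le m$. So the replacement is eventually always accepted. Since $\mathsf M$ is affine, it follows that $x_k=y_k\in\mathsf M$ throughout each later stage. ∎

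## 4 Limits of Structured Acceleration

One might hope that acceleration is available whenever a slower structured method works. The next result shows that this is false. Its regularizer is separable, with kinks on a regular grid, as in piecewise affine regularization for quantization [18]. The dimension of a point is then its number of off-grid coordinates.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every $N\ge2$, there are $\theta>0$ and $n_0$ such that, for all $n\ge n_0$ and $L,R>0$, some separable polyhedral $g$ on $\mathbb R^n$ satisfies* (i) *and* (ii) *below. Let $\mathcal F$ be the class of convex $f$ with $L$-Lipschitz gradient for which $f+g$ has a minimizer of norm at most $R$.*

(i) *A randomized $0$-structured method visits $N$ points, and for every $f\in\mathcal F$ its output satisfies $\mathbb E\,F(x)-F^\star\le3LR^2/N$.*

(ii) *For every $\theta n$-structured method, there is $f\in\mathcal F$ such that, with probability at least $1/2$, each of the first $N$ visited points satisfies*
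$$F(x)-F^\star\ge c\,LR^2/N.$$
*For this $f$, the minimizer $x^\star$ is unique, $\dim_g(x^\star)=0$, and $-\nabla f(x^\star)\in\operatorname{int}\partial g(x^\star)$.*

*Proof.* See Appendix A. ∎

On the same class, FISTA has error $\mathcal O(LR^2/N^2)$ [6]. Thus, for large $N$, the non-accelerated error bound is attainable on vertices, while the accelerated one requires faces whose dimension grows linearly with $n$.

The second result shows that the dimension $\kappa\delta$ in Theorem 3.4 has the right order over the class of all polytopes.

**Proposition 4.2.** *Let $\kappa\ge257$, $J=\lfloor(\kappa-1)/128\rfloor$, and $n=Jq$ for an integer $q\ge1$. There is a polytope $P\subset\mathbb R^n$ whose indicator $g$ has the following property. For every $(n-1)$-structured method and every $N$, there is a $1$-strongly convex $f$ with $\kappa$-Lipschitz gradient such that:*

- *the minimizer $x^\star$ is a vertex of norm $1$, and* (3.4) *holds with $\delta=4q$;*
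- *with probability at least $1-2N\exp(-q/(1024J))$, each of the first $N$ visited points is at distance at least $1$ from $x^\star$.*

*Proof.* See Appendix B. ∎

Here $n$ is of order $\kappa\delta$. On smaller faces, merely getting closer to $x^\star$ than the origin takes a number of evaluations exponential in $\delta/\kappa$. This is a worst-case statement, and particular regularizers may allow smaller dimensions.

## 5 Conclusion

Structure can prevent acceleration, even for a separable polyhedral regularizer and a qualified solution. The conflict disappears, for every convex regularizer, once the allowed face dimension exceeds by four the number of measurements that separate the near-minimizers.

Our guarantees count gradient evaluations and have large constants, so a practical method would need a cheap way to update the extreme points. It also remains open to control the dimension of curved manifolds, beyond that of their flat faces, for general regularizers.

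## A Proof of Theorem 4.1

Both lower bounds use the following result from [3]; see [25] for finite sets.

**Extension theorem.** *Prescribe values and gradients on a nonempty subset of $\mathbb R^n$. If they satisfy* (2.1) *for every ordered pair of points, then they extend to a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient.*

We reveal one random direction per query, following the classical scheme of Nemirovski and Yudin in the robust form of [9]. The new ingredient comes from the grid. A structured method cannot move along the hidden subspace without also moving across it, where our function is strongly curved. This lets us give answers resembling those of a nonsmooth function while remaining consistent with a smooth convex one.

### A.1 The regularizer and the upper bound

Let $\alpha\in(0,1]$ be an absolute constant, fixed in Section A.4. Set
$$a=18/\alpha,\qquad B=\lceil2aN\rceil,\qquad h=1/\sqrt n.$$
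By rescaling the variable and the objective, we may assume that $L=4$ and $R=3a\sqrt N$. The box $X=[-Bh,Bh]^n$ has diameter $2B$. Define
$$g(x)=\beta\sum_{l=1}^n\sum_{j=-B}^B|x_l-jh|\ \text{ on }X,\qquad g=+\infty\ \text{ outside }X.$$
Take $\beta>0$ so small that $g$ is $1/(2B)$-Lipschitz on $X$. Then $\dim_g(x)$ is the number of coordinates outside $h\mathbb Z$. Let
$$\Sigma=\{x\in X:\dim_g(x)\le\theta n\}.$$

To prove (i), start from $u_0=0$. Let $y_k\in X$ be a grid point nearest to $u_k$, so that $\|y_k-u_k\|\le1/2$, and set
$$u_{k+1}=\mathbf{prox}_{g/(2L)}\big(u_k-\nabla f(y_k)/(2L)\big).$$
Let $\ell_k\le f$ be the linearization of $f$ at $y_k$. As in [12],
$$\begin{aligned}F(u_{k+1})&\le\ell_k(u_{k+1})+g(u_{k+1})+L\|u_{k+1}-u_k\|^2+L/4\\&\le F^\star+L\|u_k-x^\star\|^2-L\|u_{k+1}-x^\star\|^2+L/4.\end{aligned}$$
The average of $u_1,\dots,u_{N-1}$ therefore has error at most $LR^2/(N-1)+L/4$.

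Round each coordinate of this average at random, without bias, to a neighboring grid value. This preserves $g$ in expectation and increases $f$ by at most $L/8$ in expectation. Since $R^2\ge N$, (i) follows.

### A.2 A subspace that avoids the grid

From now on, $C$ denotes absolute constants that do not depend on $\alpha$. Given $N$ and $a$, we choose $\eta\in(0,1/2]$ and $\theta$ small enough, and then $n$ large enough.

Let $V\in\mathbb R^{n\times N}$ have rows $h\omega_1,\dots,h\omega_n$, where the $\omega_l$ are independent and uniform on $[-\sqrt3,\sqrt3]^N$. Denote its columns by $v_1,\dots,v_N$.

**Lemma A.1.** *With probability tending to $1$ as $n\to\infty$, we have $\|V^\top V-I\|\le\eta$ and*
$$\operatorname{dist}^2(\Delta,\operatorname{range}V)\ge\tfrac1{480}\min\{\|\Delta\|^2,1\}\qquad\text{for all }\Delta\in\Sigma-\Sigma.$$

*Proof.* The first claim is the law of large numbers. It puts the singular values of $V$ in $[1/2,2]$.

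For $0<\|u\|\le4B$, define
$$q_u(\omega)=\frac{\sin^2(\pi\langle\omega,u\rangle)}{\pi^2\min\{\|u\|^2,1\}}.$$
The elementary bound $(\sin t/t)^2\le(1+t^2/3)^{-1}$ gives
$$\mathbb E\cos(2\pi\langle\omega,u\rangle)\le(1+4\pi^2\|u\|^2)^{-1/2}.$$
The function $t\mapsto1-(1+4\pi^2t)^{-1/2}$ is concave, increasing, and zero at $0$. Hence
$$\mathbb E\,q_u\ge\frac{1-(1+4\pi^2)^{-1/2}}{2\pi^2}\ge\frac1{24}.$$
On the cube, the functions $q_u$ are bounded by $3N$ and are equi-Lipschitz, so the law of large numbers holds uniformly in $u$. For small $\theta$, with probability tending to $1$, we get
$$\frac1n\sum_{l\notin I}q_u(\omega_l)\ge\frac1{30}\qquad\text{for all such }u\text{ and all }|I|\le2\theta n.$$

Now let $\Delta\in\Sigma-\Sigma$, and let $Vu$ be its projection onto $\operatorname{range}V$. If $\|Vu\|\le\|\Delta\|/2$, the claim is clear. Otherwise $\|\Delta\|/4\le\|u\|\le4B$. Outside a set $I$ of at most $2\theta n$ indices, $\Delta_l\in h\mathbb Z$. Therefore
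$$\|\Delta-Vu\|^2\ge\frac1n\sum_{l\notin I}\operatorname{dist}^2(\langle\omega_l,u\rangle,\mathbb Z)\ge\frac{\min\{\|u\|^2,1\}}{30}\ge\frac{\min\{\|\Delta\|^2,1\}}{480}.\qquad∎$$

In Sections A.3 and A.4, we fix a matrix $V$ with these properties.

### A.3 Two building blocks

For points $x,x'$, write $\Delta=x'-x$, $p=V^\top x$ and $p'=V^\top x'$. Scalar operations on vectors act coordinatewise, and $t_-=\max\{-t,0\}$. For a differentiable function $\varphi$, let
$$\mathcal B_\varphi=\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),\Delta\rangle.$$

**A convex part.** Define
$$\begin{aligned}\varphi(x)&=\tfrac12\|x\|^2-\tfrac{1-\eta}2\|(p+\eta)_-\|^2\\&=\Big(\tfrac12\|x\|^2-\tfrac{1-\eta}2\|p+\eta\|^2\Big)+\tfrac{1-\eta}2\|(p+\eta)_+\|^2.\end{aligned}$$
The matrix $(1-\eta)VV^\top$ is dominated by the projector onto $\operatorname{range}V$, so the second expression shows that $\varphi$ is convex. The first then shows that $\nabla\varphi$ is $1$-Lipschitz and that $\min\varphi=\varphi(0)=0$. By (2.1),
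$$\mathcal B_\varphi\ge\tfrac12\|\nabla\varphi(x')-\nabla\varphi(x)\|^2,\qquad\varphi\ge\tfrac12\|\nabla\varphi\|^2.\tag{A.1}$$
For $x,x'\in\Sigma$, the second expression and Lemma A.1 give
$$\mathcal B_\varphi\ge\tfrac1{960}\min\{\|\Delta\|^2,1\}+\tfrac14\|(p'+\eta)_+-(p+\eta)_+\|^2.\tag{A.2}$$

**A part that vanishes on the grid.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Define
$$\pi_i=\prod_{j<i}(1-\chi(p_j)),\qquad s_i(p)=\pi_i\,\chi(p_i).$$
Then $s\ge0$ and $\sum_is_i\le1$, with equality if $p_N\ge-1$. Also, $s_i=0$ if $p_i\le-2$.

We have $\|\partial s/\partial p_j\|_1\le2\pi_j|\chi'(p_j)|$. Moreover $(\chi')^2\le C\chi$, because $\chi\ge0$ and $\chi''$ is bounded. Hence $\sum_j\pi_j^2\chi'(p_j)^2\le C$, and Cauchy–Schwarz bounds the Jacobian by $\|Ds\|\le C$. The second derivatives of $s$ are bounded in terms of $N$.

Set
$$b(x)=\frac h{2\pi}\sin\frac{2\pi x}h,\qquad r(x)=V^\top b(x),\qquad T(x)=\langle s(p),r(x)\rangle.$$
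With $\odot$ the coordinatewise product,
$$\nabla T(x)=\cos(2\pi x/h)\odot Vs(p)+V\,Ds(p)^\top r(x).$$
We have $\|Vs\|_\infty\le\sqrt3h$ and $\|Vs\|\le2$, and $r$ is $2$-Lipschitz. A point $x\in\Sigma$ has at most $\theta n$ off-grid coordinates, so
$$|T(x)|\le\|r(x)\|\le\sqrt\theta,\qquad\|\nabla T(x)-Vs(p)\|\le C\sqrt\theta.$$

Take $\theta$ small in terms of $N$ and $B$. Then, for $x,x'\in\Sigma$,
$$T(x)+\langle\nabla T(x),\Delta\rangle\le\langle s(p),p'-p\rangle+1,\tag{A.3}$$
$$\|\nabla T(x)\|\le C,\qquad\|\nabla T(x')-\nabla T(x)\|\le C\min\{\|\Delta\|,1\}.\tag{A.4}$$
For the Lipschitz bound in (A.4), vary one factor at a time in the formula for $\nabla T$. The factor $2\pi/h$ from the cosine is compensated by $\|Vs\|_\infty\le\sqrt3h$. The second derivatives of $s$ are compensated by $\|r(x)\|\le\sqrt\theta$.

We next show that
$$-\mathcal B_T\le C\,\mathcal B_\varphi\qquad\text{for }x,x'\in\Sigma.\tag{A.5}$$
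Writing $s,r$ and $s',r'$ for the values at $x$ and $x'$, we have
$$\begin{aligned}\mathcal B_T={}&\langle Vs,\ b(x')-b(x)-\cos(2\pi x/h)\odot\Delta\rangle\\&+\langle s'-s,r'-r\rangle+\langle s'-s-Ds(p)(p'-p),r\rangle.\end{aligned}$$
By the same estimates, each term is at most $C\|\Delta\|^2$ in absolute value. With (A.2), this proves (A.5) when $\|\Delta\|\le1$.

If $\|\Delta\|\ge1$, then $\mathcal B_\varphi\ge1/960$. On the support of $s(p)$ we have $p_i\ge-2$, so (A.2) gives
$$p'_i-p_i\le(p'_i+\eta)_+-(p_i+\eta)_++2\le2\sqrt{\mathcal B_\varphi}+2.$$
By (A.3) and $|T(x')|\le1$, we obtain $-\mathcal B_T\le2\sqrt{\mathcal B_\varphi}+4\le C\mathcal B_\varphi$.

### A.4 The hard function

On $\Omega=\{x\in\Sigma:p_N\ge-1\}$, prescribe the values and gradients of
$$f=\varphi+\alpha T.$$
By (A.2), (A.4) and (A.5), we can fix an absolute $\alpha\in(0,1]$ such that, on $\Sigma$, we have $\alpha\|\nabla T\|\le1$ and
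$$-\alpha\mathcal B_T+\tfrac{\alpha^2}4\|\nabla T(x')-\nabla T(x)\|^2\le\tfrac12\mathcal B_\varphi.$$
This choice is not circular: $a$ and $B$ affect how small $\theta$ must be, but not the constants $C$. With (A.1), we get
$$\mathcal B_f\ge\tfrac18\|\nabla f(x')-\nabla f(x)\|^2,$$
which is (2.1) with $L=4$ for all pairs in $\Omega$.

We now add the minimizer. Let $x^\circ=-aV\mathbf 1$, and let $x^\star$ be a nearest grid point. It lies in the interior of $X$, and $\|x^\star\|\le R$.

As $\eta\to0$, we have $\|x^\circ\|^2\to a^2N$ and $V^\top x^\circ\to-a\mathbf 1$, so $\varphi(x^\circ)\to0$, uniformly in $V$ and $n$. For small $\eta$, smoothness, (A.1) and $\|x^\star-x^\circ\|\le1/2$ give
$$\varphi(x^\star)\le2\varphi(x^\circ)+\tfrac14\le1,\qquad V^\top x^\star\le(2-a)\mathbf 1.$$
In particular, $x^\star\notin\Omega$.

Choose $G^\star$ with $-G^\star\in\operatorname{int}\partial g(x^\star)$, so that $\|G^\star\|\le1/(2B)$. Prescribe $f(x^\star)=-9$ and $\nabla f(x^\star)=G^\star$. For $x\in\Omega$, we have
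$$E:=\tfrac18\|\nabla f(x)-G^\star\|^2\le\tfrac14\|\nabla\varphi(x)\|^2+1.$$
Two instances of (2.1) remain to be checked. First, by (A.1),
$$f(x)\ge\tfrac12\|\nabla\varphi(x)\|^2-1\ge-9+\langle G^\star,x-x^\star\rangle+E.$$
For the other direction, (A.1) gives
$$\varphi(x)+\langle\nabla\varphi(x),x^\star-x\rangle+\tfrac14\|\nabla\varphi(x)\|^2\le\varphi(x^\star)+\tfrac12\|\nabla\varphi(x^\star)\|^2\le2.$$
Since $\sum_is_i=1$ on $\Omega$, (A.3) gives $T(x)+\langle\nabla T(x),x^\star-x\rangle\le5-a$. Therefore
$$f(x)+\langle\nabla f(x),x^\star-x\rangle+E\le3+\alpha(5-a)\le-9.$$

The extension theorem now provides a convex $f$ on $\mathbb R^n$ with $4$-Lipschitz gradient. Since $0\in\operatorname{int}\partial F(x^\star)$, the grid point $x^\star$ is the unique minimizer of $F$. Every $x\in\Omega$ satisfies $f(x)\ge-1$ and $g(x)\ge g(x^\star)-1$, so
$$F(x)-F^\star\ge7=\frac7{36a^2}\cdot\frac{LR^2}N.\tag{A.6}$$

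### A.5 The method stays in $\Omega$

Fix a $\theta n$-structured method, and let $V$ be random again. Simulate the method by answering at its $t$-th point $x^t$ with the formula $\varphi+\alpha T$, computed with $v_{t+1},\dots,v_N$ replaced by zero.

Then $x^t$ is independent of $v_t,\dots,v_N$, and $\|x^t\|\le B$. By Chebyshev's inequality, with probability at least $1-N^2B^2/(n\eta^2)$,
$$|\langle v_j,x^t\rangle|\le\eta\qquad\text{for all }1\le t\le j\le N.$$

On this event, $x^t\in\Omega$. Moreover $\chi(p_t)=1$ near $x^t$, so $s_j$ vanishes near $x^t$ for every $j>t$. The terms of $\varphi$ with $j>t$ also vanish at $x^t$, together with their gradients. If the event of Lemma A.1 holds as well, the simulated answers are thus the true values and gradients of $f$, and the simulation is the true run.

For large $n$, both events hold together with probability greater than $1/2$. By averaging, some fixed $V$ satisfies Lemma A.1 and keeps the first $N$ points in $\Omega$ with probability at least $1/2$. Then (A.6) proves (ii). ∎

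## B Proof of Proposition 4.2

Write $x=(v,z)\in\mathbb R^q\times\mathbb R^{n-q}$, and let
$$K=\{x:\|v\|+\sqrt J\|z\|\le1\}.$$
Choose a polytope $P$ with $\frac12K\subset P\subset K$ that contains all the points $(\sigma/\sqrt q,0)$ with $\sigma\in\{\pm1\}^q$. These points are vertices of $P$, because $K$ lies in the unit ball. Since $K$ contains the ball of radius $1/\sqrt{2J}$, every boundary point of $P$ satisfies
$$1/(8J)\le\|x\|^2\le1.$$
An $(n-1)$-structured method visits only boundary points.

Let $x^\star=(v^\star,0)$ be one of these vertices. Every $(v,z)\in P$ satisfies $\sqrt J\|z\|\le1-\|v\|\le\|v-v^\star\|$. The projection of $\xi=(\xi_v,\xi_z)$ onto the tangent cone at $x^\star$ therefore has norm at most $\|\xi_v\|+\|\xi_z\|/\sqrt J$. This proves (3.4) with $\delta=4q$.

Let $\ell=\kappa-1$, and let $\Omega$ be the set of boundary points with $|\langle x,x^\star\rangle|\le\|x\|^2/8$. On $\Omega$ we have $\ell\|x\|^2\ge16$. Prescribe the values and gradients of $\varphi(x)=\ell\|x\|^2/4$ on $\Omega$, and set $\varphi(x^\star)=0$ and $\nabla\varphi(x^\star)=-x^\star$.

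Inequality (2.1) with constant $\ell$ holds for pairs in $\Omega$. For the two pairs formed by $x\in\Omega$ and $x^\star$, it reads
$$\tfrac\ell8\|x\|^2\ge1-\tfrac12\langle x,x^\star\rangle+\tfrac1{2\ell},\qquad\tfrac\ell8\|x\|^2\ge\tfrac{\ell+1}2\langle x,x^\star\rangle+\tfrac1{2\ell}.$$
Both hold on $\Omega$, so $\varphi$ extends to a convex function with $\ell$-Lipschitz gradient. The function $f=\varphi+\frac12\|\cdot\|^2$ has the required constants, and $\nabla f(x^\star)=0$. Every point of $\Omega$ is at distance at least $1$ from $x^\star$.

Finally, run the method on the quadratic $(\ell/4+1/2)\|x\|^2$, and draw $\sigma$ uniformly and independently. By Hoeffding's inequality, each visited point $x$ lies outside $\Omega$ with probability at most
$$2\exp(-q\|x\|^2/128)\le2\exp(-q/(1024J)).$$
As long as the visited points lie in $\Omega$, this run coincides with the run on $f$. A union bound and averaging over $\sigma$ complete the proof. ∎
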